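\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\S{\mathbb S}\def\SO{\mathrm{SO}}\def\E{\mathbb E}
\def\d{\mathrm d}\def\i{\mathrm i}\def\len{\operatorname{len}}
\def\bG{\mathbf G}\def\bX{\mathbf X}\def\bD{\mathbf D}\def\bE{\mathbf E}\def\bv{\mathbf v}
\newcommand{\norm}[1]{\|#1\|}

\title{Shortest Sampling Trajectories for Sparse Recovery\\ on the Sphere and the Rotation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how far a probe must travel to recover a function of bandwidth $B$ that is $s$-sparse in spherical harmonics or Wigner D-functions. Up to powers of $\log s$, the shortest trajectory allowing stable recovery has length $(s\min\{s,B\})^{1/3}$ on the sphere and $(s\min\{s,B\})^{1/2}\log B$ on the rotation group, over the whole range of $s$ and $B$. The lower bounds hold for every curve, weighting of the samples and decoder. The matching trajectories have the Restricted Isometry Property (RIP), so basis pursuit attains the bounds. For $s\le B$ they can be followed with bounded speed and acceleration. On the sphere, a single such trajectory of duration $O(s^{2/3}\log^6s)$ has the RIP for all bandwidths at once. On the rotation group, no curve of finite length has this property.
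\end{abstract}

\section{Introduction}
Compressed sensing counts measurements. When they are taken by a mechanical device, the time spent moving between them matters as well. A spherical near-field antenna measurement is a typical example. A positioner carries a probe around the antenna, and it can record the field while it moves.

This application led Bangun, Behboodi and Mathar \cite{BBM} to study sampling patterns on the sphere $\S^2$ and the rotation group $\SO(3)$. They prove that about $sN^{1/6}$ random samples recover an $s$-sparse expansion in the first $N$ Wigner D-functions, and they ask whether the dependence on $N$ can be made logarithmic. Since a robotic arm should follow a smooth path, they also design regular patterns of low coherence, whose recovery performance they assess numerically.

We take the path itself as the resource. How long must it be, how much does smoothness add, and does the answer grow with the bandwidth? The answers are governed by caustics. Each basis function oscillates between two turning latitudes. Functions that turn at the same latitude can be superposed into a packet of diameter $r$ using only about $r^{-3/2}$ terms on $\S^2$ and $r^{-2}$ terms on $\SO(3)$, if the bandwidth permits. A trajectory has to meet all these packets. We show that, up to logarithms, there is no other obstruction.

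\subsection{Related Works}
Up to logarithms, $sN^{1/4}$ random samples were shown to suffice on $\S^2$ in \cite{RW}, and $sN^{1/6}$ in \cite{BDWZ}. Coherence on regular grids is analyzed in \cite{BBM2}. Restricted domains and subsets of grids on $\SO(3)$ are treated in \cite{VYW}. These works do not bound the length of a trajectory.

Chauffert et al.\ \cite{CCKW} obtain continuous trajectories by joining random samples with a travelling salesman tour. Applied to the points of \cite{BDWZ,BBM}, this gives lengths of about $s^{1/2}B^{1/6}$ on $\S^2$ and $s^{2/3}B^{1/3}$ on $\SO(3)$. These exceed the optimum found here by a power of $\max\{B/s,s/B\}$. Sampling along curves in Euclidean space is studied in \cite{UV,GRUV,JNR}. Without sparsity, design curves of the optimal lengths $B$ on $\S^2$ and $B^2$ on $\SO(3)$ are given in \cite{EG,EKL}. Recovery from blocks of measurements is considered in \cite{BBW}. Earlier sources of our tools are credited where the tools appear.

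\subsection{Summary of Contributions}
\begin{itemize}
\item Section \ref{sec:main} states the optimal length on both spaces. It also proves an RIP bound for independent pieces of curves that takes advantage of oscillation along each piece.
\item Section \ref{sec:lower} proves the lower bounds, including the factor $\log B$ that separates $\SO(3)$ from $\S^2$.
\item Section \ref{sec:smooth} constructs smooth trajectories that are optimal up to logarithms for $s\le B$. The one on the sphere does not depend on the bandwidth.
\item Section \ref{sec:branch} treats $s\ge B$ with a branching construction. It also shows that all our trajectories need only about $sN^{1/6}$ samples.
\end{itemize}

\subsection{Notation}
We write $a\lesssim b$ or $a=O(b)$ for an inequality with a universal constant, and $a\asymp b$ if it holds both ways. The constants $C,c>0$ are universal, and $C_\delta,c_\delta$ depend only on $\delta$. The principal submatrix of $\bX$ on an index set $S$ is $\bX[S]$. The operator and Frobenius norms are $\norm\cdot$ and $\norm\cdot_F$. For a family $\mathcal S$ of index sets, $\norm\bX_{\mathcal S}:=\max_{S\in\mathcal S}\norm{\bX[S]}$. We write $\norm\bX_{(s)}$ when $\mathcal S$ consists of all sets of size at most $s$.

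\section{Definitions and Backgrounds}
\subsection{Spherical Harmonics and Wigner D-functions}
Let $d=2$ on $\S^2$ and $d=3$ on $\SO(3)$. A point is written $(\theta,\alpha)$, with $\alpha=\phi$ or $\alpha=(\phi,\chi)$, and $x:=\cos\theta$. The invariant probability measure $\nu$ is the product of $\d x/2$ and the uniform measure in $\alpha$. An index is a pair $\xi=(l,\kappa)$, with $\kappa=k$ or $\kappa=(k,n)$ and $|k|,|n|\le l$. On the sphere we set $n=0$. Define
\[
\psi_\xi(\theta,\alpha):=p_\xi(x)e^{\i\kappa\cdot\alpha},\qquad p_\xi:=\sqrt{2l+1}\,\d_l^{k,n},\qquad \lambda:=\sqrt{l(l+1)},
\]
where $\d_l^{k,n}$ is the Wigner d-function. Up to normalization and sign conventions, the $\psi_\xi$ are the spherical harmonics and the Wigner D-functions. They form an orthonormal basis of Laplace eigenfunctions in $L^2(\nu)$. A function has bandwidth $B$ if it involves only degrees $l<B$. There are $N=B^2$ or $N=B(4B^2-1)/3$ such indices. A function is $s$-sparse if at most $s$ of its coefficients are non-zero.

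We use the following standard facts \cite{VMK}. For fixed $\kappa$, the $p_\xi$ form an orthonormal basis of $L^2([-1,1],\d x/2)$. Each is a polynomial times $(1-x)^{|k-n|/2}(1+x)^{|k+n|/2}$. If a dot denotes differentiation in $\tau:=\operatorname{artanh}x$, then $p=p_\xi$ satisfies
\begin{equation}\label{ode}
\ddot p+Qp=0,\qquad Q:=\lambda^2(1-x^2)-k^2-n^2+2knx .
\end{equation}
We also use \cite[Theorem 1.1]{HS} and, on the sphere only, \cite[Theorem 1]{BDWZ}. They give, respectively,
\begin{equation}\label{HS}
\sin\theta\,p_\xi^2\lesssim(l+1)^{1/2},\qquad |\sin^2\theta\cos\theta|^{1/3}p_\xi^2\lesssim(l+1)^{1/3}.
\end{equation}

The next lemma describes $p_\xi$ on both sides of its turning points. Bounds of the type (i) are known \cite{Kra,CCM}. Appendix \ref{app:A} proves the form we need.

\begin{lemma}\label{lem:wkb}
Let $l\ge1$ and $p=p_\xi$.
\begin{itemize}
\item[(i)] $|Q|^{1/2}p^2\lesssim\lambda$ on $(-1,1)$.
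\item[(ii)] The set $\mathcal O:=\{Q>0,\ |\dot Q|\le Q^{3/2}\}$ is an interval. On it, $p=\operatorname{Re}(\mathcal Ae^{\i\int\sqrt Q\,\d\tau})$ with $|\mathcal A|^2\lesssim\lambda Q^{-1/2}$ and $|\dot{\mathcal A}|\le|\mathcal A\dot Q/Q|$.
\item[(iii)] The complement of $\mathcal O$ splits into $O(1)$ intervals on which $p$ is monotone. Where $Q<0$, we have $|\dot p|\ge|Q|^{1/2}|p|$.
\end{itemize}
\end{lemma}

\begin{corollary}
On the sphere, every closed interval $I\subset[-1,1]\setminus\{0\}$ satisfies
\begin{equation}\label{mass}
\int_Ip_\xi^2\,\d x\lesssim\big(|I|/\min\nolimits_I|x|\big)^{1/2}.
\end{equation}
On both spaces, every set $S$ of indices with the same $\kappa$ and with degrees below $B$ satisfies
\begin{equation}\label{chris}
\sin\theta\sum_{\xi\in S}p_\xi(x)^2\lesssim\sqrt{B|S|}.
\end{equation}
\end{corollary}
\begin{proof}
The index with $l=0$ has $p=1$ and is harmless. On the sphere, $Q=\lambda^2(a^2-x^2)$ with $a>0$. Hence $p^2\lesssim|x|^{-1/2}\big||x|-a\big|^{-1/2}$, which gives \eqref{mass}. In general, $Q=\sin^2\theta\,(\lambda^2-\lambda_*^2)$, where $\lambda_*\ge0$ depends only on $\kappa$ and $\theta$. Lemma \ref{lem:wkb}(i) and \eqref{HS} give $\sin\theta\,p^2\lesssim B^{1/2}(1+|\lambda-\lambda_*|)^{-1/2}$. The values of $\lambda$ are at least $1$ apart, and \eqref{chris} follows.
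\end{proof}

\subsection{Trajectories and the $\ell_1$-minimization}
\begin{definition}
A \emph{scan} is a rectifiable path $\gamma$, the trajectory, together with a probability measure $\sigma$ on its image. The length $\len(\gamma)$ is taken in the standard invariant metric. The scan is \emph{smooth of duration $T$} if the angles of $\gamma$ are $C^{1,1}$ functions on $[0,T]$ whose first and second derivatives are bounded by $1$. In that case $\len(\gamma)\lesssim T$.
\end{definition}

The measure $\sigma$ weights the samples and plays the role of the preconditioner. Its Gram matrix $\bG(\sigma)$ has entries $\int\overline{\psi_\xi}\psi_{\tilde\xi}\,\d\sigma$.

\begin{definition}
Fix the bandwidth $B$. The \emph{restricted isometry constant} of $\sigma$ is $\delta_s(\sigma):=\norm{\bG(\sigma)-\mathbf I}_{(s)}$. A scan is \emph{$(s,A)$-stable} if $\norm f_{L^2(\nu)}\le A\norm f_{L^2(\sigma)}$ for all $s$-sparse $f$ of bandwidth $B$.
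\end{definition}

Suppose that $f$ is observed on $\gamma$ with an error of at most $\epsilon$ in $L^2(\sigma)$. If $\delta_{2s}\le1/2$, then $\ell_1$-minimization subject to this error bound recovers the coefficient vector $\mathbf f$ with $\ell_2$-error
\[
O\Big(\epsilon+s^{-1/2}\min_{\norm{\mathbf z}_0\le s}\norm{\mathbf f-\mathbf z}_1\Big),
\]
by \cite[Theorem 6.12]{FR}. Conversely, if any decoder recovers all $s$-sparse $f$ within $A\epsilon$, then the scan is $(s,A)$-stable. Indeed, with $\epsilon=\norm f_{L^2(\sigma)}$, both $f$ and $-f$ can produce zero data.

\section{Sparse Recovery Guarantees along Trajectories}\label{sec:main}
Define
\[
\mathcal L(s,B):=\begin{cases}(s\min\{s,B\})^{1/3}&\text{on }\S^2,\\ (s\min\{s,B\})^{1/2}\log B&\text{on }\SO(3).\end{cases}
\]

\begin{theorem}[Shortest trajectories]\label{thm:length}
Let $B\ge2$, $2\le s\le N$, $0<\delta<1$ and $A\ge1$.
\begin{itemize}
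\item[(a)] There is a scan with $\delta_s\le\delta$ and $\len(\gamma)\le C_\delta\,\mathcal L(s,B)\log^7(2s)$.
\item[(b)] Every $(s,A)$-stable scan satisfies $\len(\gamma)+1\gtrsim\mathcal L(s,B)/\log^7(2sA)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Smooth trajectories]\label{thm:smooth}
Let $s\ge2$ and $0<\delta<1$.
\begin{itemize}
\item[(a)] On $\S^2$ there is one smooth scan of duration at most $C_\delta s^{2/3}\log^6(2s)$ that has $\delta_s\le\delta$ for every bandwidth.
\item[(b)] On $\SO(3)$, for each $B\ge2$, there is a smooth scan of duration at most $C_\delta s\log^2(2s)\log B$ with $\delta_s\le\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:finite}
For a given bandwidth, the measures in Theorems \ref{thm:length}(a) and \ref{thm:smooth} can be replaced by measures supported on $C_\delta sN^{1/6}\log^4N$ points of the trajectory.
\end{corollary}

Theorem \ref{thm:smooth} contains Theorem \ref{thm:length}(a) for $s\le B$. In the constructions we take $\delta$ small and do not normalize $\sigma$. Testing with $f=1$ shows that its mass is within $\delta$ of $1$, so normalizing changes $\delta$ by a bounded factor only.

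All constructions except that of Theorem \ref{thm:smooth}(b) rely on the following bound. Its proof follows the scheme of symmetrization, Maurey's empirical method and chaining from \cite{RV,HR}. The empirical method is applied here to a quadratic form. The resulting two-term variance is familiar from classical shadows of quantum states \cite{GPS}.

\begin{proposition}\label{prop:chain}
Let $(\bX_i,\bD_i)$, $i\le M$, be independent pairs of random positive semidefinite matrices. Let $\bar N\ge2$ bound both $M$ and their dimension, and put $\bE_i:=\bX_i-\bD_i$. Suppose that $\norm{\bD_i[S]}\le\beta$ and $\norm{\bE_i[S]}_F\le\beta$ for all $i$ and all $S\in\mathcal S$. Then
\[
\E\Big\|\sum_i(\bE_i-\E\bE_i)\Big\|_{\mathcal S}\lesssim\sqrt{\Gamma\beta\log^4\bar N}+\beta\log^4\bar N,
\qquad\Gamma:=\Big\|\sum_i\E\bX_i\Big\|_{\mathcal S}+\E\Big\|\sum_i\bD_i\Big\|_{\mathcal S}.
\]
\end{proposition}
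\begin{proof}
Fix the matrices, put $Y:=\norm{\sum_i(\bX_i+\bD_i)}_{\mathcal S}$, and let $\varepsilon_i$ be independent signs. We claim that
\begin{equation}\label{rad}
\E_\varepsilon\Big\|\sum_i\varepsilon_i\bE_i\Big\|_{\mathcal S}\lesssim\sqrt{\beta Y}\log^2\bar N.
\end{equation}
If $Z$ is the expectation in the proposition, then $\E Y\le Z+3\Gamma$. Symmetrization and \eqref{rad} give $Z\lesssim\sqrt{\beta(Z+\Gamma)}\log^2\bar N$, which proves the result.

To prove \eqref{rad}, it suffices, at the cost of a factor $2$, to test on vectors $\bv$ in the unit ball that are supported in some $S\in\mathcal S$ and have entries in $(\mathbb Z+\i\mathbb Z)/(8\bar N)$. Put $a_i:=\bv^*\bE_i\bv$ and $y_i:=\bv^*(\bX_i+\bD_i)\bv$. Positivity and $\norm{\bX_i[S]}\le2\beta$ give
\[
\sum_iy_i\le Y,\qquad|a_i|\le\min\{\beta,y_i\},\qquad\norm{\bE_i[S]\bv}_2^2\le4\beta y_i .
\]
Let $\mathbf z$ equal $\mathbf e_\xi/\overline{v_\xi}$ with probability $|v_\xi|^2$, and $0$ with the remaining probability. Then $\E\mathbf z=\bv$, and $\E\mathbf z\mathbf z^*$ is the projection onto the support of $\bv$. Let $\bv'$ and $\bv''$ be independent averages of $t$ copies of $\mathbf z$. The estimator $(\bv'')^*\bE_i\bv'$ has mean $a_i$ and variance at most
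\[
2\norm{\bE_i[S]\bv}_2^2/t+\norm{\bE_i[S]}_F^2/t^2\le8\beta y_i/t+\beta^2/t^2 .
\]
Take the median of the real parts over $O(\log\bar N)$ repetitions. For some outcome, the error is at most $C(\sqrt{\beta y_i/t}+\beta/t)$ for all $i$ simultaneously.

Now replace every estimate of modulus at most $(2C+1)\beta/t$ by zero. If $y_i\le\beta/t$, the estimate becomes zero, and the error is at most $y_i\le\sqrt{\beta y_i/t}$. If $y_i>\beta/t$, the error is $O(\sqrt{\beta y_i/t})$ in any case. The resulting vector $\mathbf a^{(t)}$ therefore satisfies $\norm{\mathbf a^{(t)}-\mathbf a}_2^2\lesssim\beta Y/t$. It is determined by $O(t\log\bar N)$ draws of $\mathbf z$, so it takes at most $\exp(Ct\log^2\bar N)$ values as $\bv$ varies.

Write $\mathbf a$ as a telescoping sum of the $\mathbf a^{(t)}$ over $t=1,2,4,\dots$, stopping at the first $t\ge\bar N$. By the subgaussian maximal inequality, each increment contributes $O(\sqrt{\beta Y}\log\bar N)$ to $\E_\varepsilon\max_\bv|\sum_i\varepsilon_ia_i|$. So does the first term, because $\norm{\mathbf a}_2^2\le\beta Y$. The remainder contributes $O(\sqrt{\beta Y})$ by Cauchy--Schwarz. This proves \eqref{rad}.
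\end{proof}

\section{Lower Bounds on the Length}\label{sec:lower}
Throughout this section, $(\gamma,\sigma)$ is an $(s,A)$-stable scan and $b:=\min\{s,B\}$.

\subsection{Sparse Wave Packets}
\begin{proposition}\label{prop:packet}
$\len(\gamma)+1\gtrsim(sb)^{\frac{d-1}{d+1}}/\log^6(2sA)$.
\end{proposition}
\begin{proof}
Set
\[
t:=\lceil C_1\log(2sA)\rceil,\qquad b_0:=c_1b/t^2,\qquad D:=c_2(sb)^{\frac1{d+1}}/t^2,\qquad r:=C_2t/D.
\]
We choose $C_2$ large, then $c_1$ small, then $c_2$ much smaller, and finally $C_1$ large. Since $s\le2b^d$, the ratio $D/b_0$ is as small as we wish. It suffices to prove $\len(\gamma)+1\gtrsim r^{1-d}$, and for this we may assume that $r$ is below a small constant.

The region $\pi/3\le\theta\le2\pi/3$ contains $\asymp r^{-d}$ disjoint coordinate cubes of side $2r$, and $\gamma$ meets $O(1+\len(\gamma)/r)$ of them. If the claim fails, $\gamma$ misses such a cube, with center $(\theta_0,\alpha_0)$. We construct an $s$-sparse function concentrated on it.

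Convolving $2t+2$ box functions gives an Ehrenpreis cutoff $g\in C^{2t}$, supported in $[-r,r]$ and equal to $1$ on $[-r/2,r/2]$, with $\norm{g^{(j)}}_\infty\le(Ct/r)^j\le(D/2)^j$ for $j\le2t$. Let $k_0:=\lfloor b_0/4\rfloor$. Put $\kappa_0:=k_0$ on $\S^2$ and $\kappa_0:=(k_0,\lfloor k_0\cos\theta_0\rfloor)$ on $\SO(3)$. The function
\[
h:=(\sin\theta)^{-1/2}g(\theta-\theta_0)\,e^{\i\kappa_0\cdot\alpha}\prod_{j=1}^{d-1}g(\alpha_j-\alpha_{0,j})
\]
vanishes on $\gamma$. By the derivative bounds, its part with $|\kappa-\kappa_0|_\infty>D$ has $L^2$-norm $O(2^{-t})$.

Fix $\kappa$ with $|\kappa-\kappa_0|_\infty\le D$. By \eqref{ode}, the functions $u_l:=\sqrt{\sin\theta}\,p_{(l,\kappa)}$ satisfy
\[
-u_l''+Vu_l=(l+\tfrac12)^2u_l,\qquad V(\theta):=k^2+\frac{(n-k\cos\theta)^2-\frac14}{\sin^2\theta}.
\]
On the complex disc $|\theta-\theta_0|\le2r$ we have
\[
|V(\theta)-V(\theta_0)|\le\Omega_0:=C(D^2+b_0^2r^{d-1}).
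\]
On $\S^2$ this holds because $V'=O(b_0^2)$. On $\SO(3)$ it holds because $n-k\cos\theta=O(D+b_0r)$. Moreover, $b_0^2/20\le V(\theta_0)\le b_0^2/10$.

Let $P:=-\partial_\theta^2+V-V(\theta_0)$ and $\Omega:=D^2+2\Omega_0$. For $w$ supported in $|\theta-\theta_0|\le r$, put $\norm w_{[j]}:=\max_{i\le j}D^{-i}\norm{w^{(i)}}_\infty$. Cauchy's estimates and Leibniz's rule give, for $2\le j\le2t$,
\[
\norm{Pw}_{[j-2]}\le\Big(D^2+\Omega_0\sum_{i\ge0}\Big(\frac{2t}{rD}\Big)^i\Big)\norm w_{[j]}\le\Omega\norm w_{[j]}.
\]
Hence $\norm{P^tg(\cdot-\theta_0)}_\infty\le\Omega^t$. The part of $g(\cdot-\theta_0)$ along those $u_l$ with $|(l+\frac12)^2-V(\theta_0)|>2\Omega$ therefore has norm $O(2^{-t})$.

Let $f$ be the projection of $h$ onto the indices not discarded in these two steps. Since $\Omega$ is a small multiple of $b_0^2$, these indices have $l\asymp b_0$ and $l<B$. Their number is
\[
\lesssim D^{d-1}(1+\Omega/b_0)\lesssim D^{d+1}/b_0+b_0t^2\le(c_2^{d+1}/c_1+c_1)s ,
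\]
so $f$ is $s$-sparse. The remainder $e:=h-f$ has $\norm e_2\lesssim2^{-t}$. As $d\le3$, the Sobolev inequality gives
\[
\norm e_\infty\lesssim\norm{(1-\nabla^2)e}_2\le\norm e_2^{1/2}\norm{(1-\nabla^2)^2h}_2^{1/2}\lesssim2^{-t/2}s^2 .
\]
On $\gamma$ we have $|f|=|e|$, whereas $\norm h_2\gtrsim r^{d/2}\ge s^{-3/2}$. For large $C_1$, this contradicts stability.
\end{proof}

\subsection{The Logarithm on the Rotation Group}
Proposition \ref{prop:packet} proves Theorem \ref{thm:length}(b) on the sphere, and on $\SO(3)$ when $\log B\lesssim\log(2sA)$. The next proposition covers the remaining case.

\begin{proposition}
On $\SO(3)$, if $B\ge(2sA)^C$ with $C$ large, then $\len(\gamma)+1\gtrsim s\log B/\log(2sA)$.
\end{proposition}
\begin{proof}
Fix $l=k=B-1$ and write $\psi_n$ for $\psi_{(l,l,n)}$. Then
\[
|\psi_n|^2=(2l+1)\binom{2l}{l+n}\Big(\frac{1+x}2\Big)^{l+n}\Big(\frac{1-x}2\Big)^{l-n}\le(2l+1)e^{-(n-lx)^2/l}
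\]
by Hoeffding's inequality, and $\sum_n|\psi_n|^2=2l+1$. Put $w:=B^{-1/3}$ and cut $\gamma$ into at most $1+\len(\gamma)/w$ arcs of length at most $w$. Each arc meets the slab $\{|x-n_0/l|\le w\}$ for a fraction $O(w)$ of the integers $|n_0|\le l/2$. By averaging, there is an $n_0$ such that $\int|\psi_{n_0}|^2\d\sigma\lesssim1$ and only $m\lesssim\len(\gamma)+1$ arcs meet its slab.

Let $\cos\theta_0=n_0/l$, $z:=e^{\i\chi}\cot(\theta/2)/\cot(\theta_0/2)$ and $R:=\lfloor B^{1/6}\rfloor$. For $0\le j<R$ we have $\psi_{n_0}z^j=c_j\psi_{n_0+j}$ with constants $c_j$. On the slab, $|z|^j=1+O(B^{-1/6})$. Off the slab, $|\psi_{n_0+j}|\le\exp(-cB^{1/3})$. Consequently $|c_j|=1+O(B^{-1/6})$.

Choose a value $z_i$ of $z$ on each of the $m$ arcs, and put $\epsilon:=c/A$. Consider all sums of $\lfloor s/2\rfloor$ distinct monomials $z^j$ with $j<R$. Their values at the $z_i$ have modulus at most $s$. If $\binom R{\lfloor s/2\rfloor}>(Cs/\epsilon)^{2m}$, two of the sums differ by at most $\epsilon$ at every $z_i$. Their difference $P$ varies by $O(sRw)\le\epsilon$ along each of the $m$ arcs. Then $f:=\psi_{n_0}P(z)$ is $s$-sparse with $\norm f_{L^2(\nu)}\ge1$ and $\norm f_{L^2(\sigma)}\lesssim\epsilon$, which contradicts stability. Hence $m\log(2sA)\gtrsim s\log(R/s)\gtrsim s\log B$.
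\end{proof}

\section{Smooth Trajectory Design}\label{sec:smooth}
\subsection{The Rotation Group}
Theorem \ref{thm:smooth}(b) follows quickly from the Fourier case. By \cite[Theorem 1.1]{HR}, a unitary matrix of size $\bar N$ with entries $O(\bar N^{-1/2})$ has $M\le C_\delta s\log^2(2s)\log\bar N$ rows, possibly repeated, which after scaling by $\sqrt{\bar N/M}$ have restricted isometry constant at most $\delta$ at order $s$. Apply this to the two-dimensional discrete Fourier matrix with $2B$ points per axis. We obtain angles $\alpha_1,\dots,\alpha_M$.

For fixed $\theta$, an $s$-sparse $f$ is a trigonometric polynomial in $\alpha$ with at most $s$ frequencies, all in $(-B,B)^2$. Integrating over $\theta$ shows that $\sigma:=M^{-1}\sum_j(\d x/2)\otimes\delta_{\alpha_j}$ has $\delta_s\le\delta$. Each arc $\theta\mapsto(\theta,\alpha_j)$, and each move between arcs, takes time $O(1)$. \qed

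\subsection{Spherical Harmonics along Spirals}
On the sphere we use the spirals $\phi=\rho+\text{const}$, where $\rho:=\log|\cot\theta|$. Note that $\dot\rho=1/x$. A \emph{band} of width $\ell\le1$ is a set $I$ in one hemisphere on which $\rho$ ranges over an interval of length $\ell$. On a band, $|x|$ and $1-x^2$ vary by bounded factors, and \eqref{mass} gives
\begin{equation}\label{band}
\int_Ip_\xi^2\,\d x\lesssim\sqrt\ell .
\end{equation}
Fix a small universal $\epsilon_0>0$. Call $\xi$ \emph{caustic} on $I$ if $k\ne0$ and $|Q|\le\epsilon_0^2x^2k^2$ throughout $I$. For two indices $\xi$ and $\tilde\xi$, put
\[
\Delta:=k-\tilde k,\qquad H_I(\omega):=\int_Ip_\xi p_{\tilde\xi}\,e^{\i\omega\rho}\,\d x .
\]

\begin{lemma}\label{lem:osc}
Let $I$ be a band of width $\ell$.
\begin{itemize}
\item[(i)] If $\xi$ is not caustic on $I$ and $\ell\le c$, then $\int_Ip_\xi^2\,\d x\lesssim\ell$.
\item[(ii)] If $\xi$ and $\tilde\xi$ are caustic on $I$ and $\Delta\ne0$, then $|H_I(\Delta)|\lesssim|\Delta|^{-1/2}\log(2|\Delta|)$.
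\item[(iii)] For all $\xi,\tilde\xi$ and all real $|\omega|\ge1$, $|H_I(\omega)|\lesssim(\min_I|x|)^{-1/2}|\omega|^{-1/22}$.
\end{itemize}
\end{lemma}

The second lemma reduces all bandwidths to a single one when the weight is smooth.

\begin{lemma}\label{lem:transfer}
Let $F$ be a real function with $\norm F_{C^3(\S^2)}\le K$, where $K\ge1$, and let $0<\epsilon<1$. Suppose that $\big|\int|f|^2F\,\d\nu-\norm f_2^2\big|\le\delta\norm f_2^2$ for all $s$-sparse $f$ of bandwidth $\lceil C(s^2K/\epsilon)^3\rceil$. Then the same inequality holds with $\delta+\epsilon$ for $s$-sparse $f$ of every bandwidth.
\end{lemma}
The proofs are given in Appendices \ref{app:B} and \ref{app:C}.

\subsection{Proof of Theorem \ref{thm:smooth}(a)}
Let $q:=C_\delta s$, with $C_\delta$ chosen last. Put $J:=\lceil8\log q\rceil$ and $R:=\lceil(s\log q)^{2/3}\rceil$. Let $L$ be the least perfect square exceeding $C_0\delta^{-2}R\log^4q$, where $C_0$ is a large universal constant. For large $C_\delta$ we have $L\le q$, so all exponents written $q^{O(1)}$ below are universal.

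\emph{Step 1: randomly shifted spirals.} Cut the zone $\mathcal Z:=\{|\rho|\le J\}$ into $4J\sqrt L\lesssim q$ bands of width $L^{-1/2}$. For every band $I$ and $0\le i<L$, choose $\phi_{I,i}$ independently and uniformly in $[2\pi i/L,2\pi(i+1)/L)$. The corresponding \emph{piece} is the arc $\phi=\rho+\phi_{I,i}$ in $I$, with the measure $\d x/(2L)$. The sum $\sigma_1$ of these measures has expectation $\nu|_{\mathcal Z}$.

Fix a hemisphere and $i$, and take the pieces in every second band. Consecutive offsets differ by at most $2\pi/L$, and the gaps have width $L^{-1/2}$. These pieces therefore lie on a graph $\phi=\rho+u(\rho)$ with $u',u''=O(1)$. The first two derivatives of $\theta$ in $\rho$ are bounded as well. Using a constant multiple of $\rho$ as time, we cover all pieces in $4L$ runs of duration $O(J)$. Passing from one run to the next takes time $O(1)$. The total duration is $O(LJ)$, which is within the stated bound.

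\emph{Step 2: polynomial bandwidth.} Restrict the indices to a bandwidth $B_0=q^{O(1)}$, specified in Step 4. Let $\bX$ be the Gram matrix of one piece. Its entries have modulus $|H_I(\Delta)|/(2L)$. As in Tomas' restriction argument \cite{Tom}, we separate near and distant orders. Let $\bD$ be the Gram matrix of the piece convolved in $\phi$ with the Fej\'er kernel whose coefficients are $(1-|\Delta|/R)_+$. The convolved measure has density at most $R/L$ with respect to $\nu$, so $\norm\bD\le\beta:=R/L$. The matrix $\bE=\bX-\bD$ is obtained by multiplying the entries of $\bX$ by $\min\{1,|\Delta|/R\}$.

Let $|S|\le s$. Let $S_1$ consist of its caustic indices and $S_2$ of the others. Lemma \ref{lem:osc} gives
\[
\norm{\bE[S_1]}_F\lesssim\frac{s\log(2R)}{L\sqrt R}\lesssim\beta,\qquad\operatorname{tr}\bX[S_2]\lesssim\frac s{L^{3/2}}\lesssim\beta .
\]
By positivity, $\norm{\bX[S]}\le\norm{\bX[S_1]}+\norm{\bX[S_2]}\lesssim\beta$. The columns of $\bX[S]$ indexed by $S_2$ have total squared norm at most $\norm{\bX[S]}\operatorname{tr}\bX[S_2]\lesssim\beta^2$. Together, these bounds give $\norm{\bE[S]}_F\lesssim\beta$.

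On each band, the sum of the convolved measures has a density that is a trigonometric polynomial of degree less than $R$ in $\phi-\rho$. Each of its values is a sum of independent terms in $[0,\beta]$ with total mean $1$. Apply Bernstein's inequality on a grid of $O(R)$ points in each band. The expected uniform deviation of the density from $1$ on $\mathcal Z$ is then $O(\sqrt{\beta\log q})$. This bounds $\E\norm{\sum(\bD-\E\bD)}$ and shows that $\Gamma\lesssim1$ in Proposition \ref{prop:chain}. Since $\beta\log^4q\le\delta^2/C_0$, we can fix the offsets so that
\begin{equation}\label{step2}
\norm{\bG(\sigma_1)-\bG(\nu|_{\mathcal Z})}_{(s)}\le\delta/2\quad\text{at bandwidth }B_0 .
\end{equation}

\emph{Step 3: the poles and the equator.} By \eqref{mass}, the polar caps $\{\rho>J\}$ contribute $O(e^{-J})$ to each entry of $\bG(\nu)$. We leave them unsampled. The strip $\{\rho<-J\}$ cannot be omitted, since high-degree harmonics concentrate there. Cut it into the bands $-j-1\le\rho\le-j$, $j\ge J$, in each hemisphere. In each such band, place $m_j:=\lceil Cq^2j\rceil$ arcs
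\[
\phi=\phi_i+e^{-j/2}(\rho+j),\qquad i\le m_j,
\]
with the measure $\d x/(2m_j)$. Seen as a graph over the equator, such an arc has height $O(e^{-j})$ and width $e^{-j/2}$. It is part of a smooth bump with second derivative $O(1)$, supported within $2e^{-j/2}$ of $\phi_i$.

Treat the bands in order of increasing $j$. Choose each $\phi_i$ uniformly among the positions whose bump support is disjoint from all earlier ones. The excluded positions have measure $O(\sum_jm_je^{-j/2})=O(1/q)$. Thus $e^{\i\Delta\phi_i}$ has conditional mean $O(1/q)$ for $\Delta\neq0$. By Azuma's inequality and a union bound, the points of each band can be fixed so that
\[
\Big|\frac1{m_j}\sum_ie^{\i\Delta\phi_i}\Big|\lesssim\frac1q\qquad\text{for }0<|\Delta|\le e^{40j}.
\]
For these $\Delta$, the band contributes $O(q^{-1}\int_I|p_\xi p_{\tilde\xi}|\,\d x)$ to a Gram entry. For larger $|\Delta|$ it contributes $O(e^{-j})$, by Lemma \ref{lem:osc}(iii) with $\omega=e^{-j/2}\Delta$. For $\Delta=0$ it contributes exactly as $\nu$ does. Let $\sigma_2$ be the total measure of these arcs. Summing over the bands shows that $\bG(\sigma_2)$ differs entrywise by $O(1/q)$ from the Gram matrix of $\nu$ on the strip, for all degrees.

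The bumps have disjoint supports, so together they form one $C^{1,1}$ graph over the equator. It can be followed in time $O(1)$. Put $\sigma:=\sigma_1+\sigma_2$. By \eqref{step2}, $\delta_s(\sigma)\le\delta/2+O(s/q)$ at bandwidth $B_0$.

\emph{Step 4: all bandwidths.} By Lemma \ref{lem:osc}(iii), there is an $R_1=q^{O(1)}$ such that all entries of $\bG(\sigma_1)$ with $|\Delta|>R_1$ are $O(1/q)$. For each band $I$ of $\mathcal Z$, let $w_I(\rho)\in[0,1]$ be a standard smooth cutoff supported in $I$ and equal to $1$ except within $q^{-4}$ of its ends. Define
\[
F:=1+\sum_Iw_I(\rho)\sum_{0<|\Delta|\le R_1}\frac1L\sum_ie^{\i\Delta(\rho+\phi_{I,i}-\phi)} .
\]
This function is real, and $\norm F_{C^3}\le q^{O(1)}$ whatever the offsets are. By \eqref{band}, each cutoff changes a Gram entry by $O(q^{-2})$. Together with Step 3, this shows that all entries of $\bG(\sigma)-\bG(F\nu)$ are $O(1/q)$, for all degrees.

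Let $B_0$ be the bandwidth of Lemma \ref{lem:transfer} for this $C^3$ bound and $\epsilon=1/q$. Pass from $\sigma$ to $F\nu$, apply the lemma, and pass back. We obtain $\delta_s(\sigma)\le\delta/2+O(s/q)\le\delta$ for every bandwidth. \qed

\section{Branching Trajectories for Large Sparsity}\label{sec:branch}
\begin{proof}[Proof of Theorem \ref{thm:length}(a) for $s\ge B$]
Let $D$ be an integer to be chosen, and put $D_t:=2^tD$. Let $T\ge0$ be the least integer with $D_T\ge2B$. For $t\ge1$, let $K_t(\alpha)$ be a product of Jackson kernels. It is a probability density of degree at most $D_{t-1}$ in each angle, with mean displacement $O(1/D_t)$.

Generation $0$ consists of $D^d$ independent points, uniform in $(\theta,\alpha)$, with weights $\frac\pi2D^{-d}\sin\theta$. To form generation $t$, replace each point by two points of half its weight. They keep its $\theta$, and their $\alpha$ is displaced by independent samples from $K_t$. Let $\sigma$ be the weighted point measure of generation $T$.

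Any $D^d$ points in a $d$-dimensional cube lie on a path of length $O(D^{d-1})$ \cite{Few}. The edges joining generation $t$ to its parents have expected total length $O(2^tD^d/D_t)=O(D^{d-1})$. Traversing each edge twice gives a trajectory through all the points, of expected length $O((T+1)D^{d-1})$.

Let $\sigma_t$ be the conditional expectation of $\sigma$ given generations $0,\dots,t$, and put $\sigma_{-1}:=\E\sigma=\nu$. Thus $\sigma_t$ is generation $t$ convolved with $K_{t+1}*\dots*K_T$. The entries of $\mathbf Z_t:=\bG(\sigma_t)-\bG(\sigma_{t-1})$ vanish when $|\kappa-\tilde\kappa|_\infty>D_t$. For $t<T$ this follows from the degrees of the kernels, and for $t=T$ there are no such entries. Let $\mathcal S_t$ consist of the sets of at most $s$ indices whose $\kappa$ lie in a cube of side $2D_t$. If the orders are partitioned into cubes of side $D_t$, only equal or adjacent cubes interact. Hence $\norm{\mathbf Z_t}_{(s)}\le9\norm{\mathbf Z_t}_{\mathcal S_t}$.

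Given the earlier generations, $\bG(\sigma_t)$ has mean $\bG(\sigma_{t-1})$ and is a sum of $2^tD^d$ independent positive semidefinite matrices $\bX_i$. For $S\in\mathcal S_t$, \eqref{chris} and Cauchy--Schwarz over the $O(D_t^{d-1})$ values of $\kappa$ give
\[
\norm{\bX_i[S]}_F\le\operatorname{tr}\bX_i[S]\lesssim2^{-t}D^{-d}\sqrt{Bs}\,D_t^{(d-1)/2}\le\sqrt{Bs}\,D^{-(d+1)/2}=:\beta .
\]
The last inequality uses $d\le3$. Proposition \ref{prop:chain}, with $\bD_i=0$ and $\bar N=\max\{N,2^TD^d\}$, and Jensen's inequality yield
\[
\E\norm{\mathbf Z_t}_{(s)}\lesssim\Big(\beta\log^4\bar N\,\Big(1+\sum_{u<t}\E\norm{\mathbf Z_u}_{(s)}\Big)\Big)^{1/2}+\beta\log^4\bar N .
\]
Choose the least $D$ with $\beta\le c_\delta\log^{-6}(2s)$. As $B\le s$, we have $T+1\lesssim\log(2s)$ and $\log\bar N\lesssim\log(2s/c_\delta)$. For small $c_\delta$, induction gives $\E\norm{\mathbf Z_t}_{(s)}\le\delta/(4(T+1))$. Therefore $\E\delta_s(\sigma)\le\delta/4$. The expected length is at most $C_\delta(sB)^{\frac{d-1}{d+1}}\log^7(2s)$. With probability at least $1/2$, neither quantity exceeds four times its mean.
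\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
By \eqref{HS}, there is a function $w(\theta)$ with $|\psi_\xi|^2\le w$ for all $l<B$ and $\int w\,\d\nu\lesssim N^{1/6}$. We have $K:=\int w\,\d\sigma\lesssim N^{1/6}$ as well. In Section \ref{sec:smooth} this holds because the $x$-marginal of $\sigma$ is at most $\d x/2$. In the branching construction it can be imposed by a third use of Markov's inequality.

Draw $m$ independent points from $w\sigma/K$ and give them the weights $K/(mw)$. Their Gram matrices have total mean $\bG(\sigma)$, and each has trace at most $sK/m$ on any $s$ indices. Proposition \ref{prop:chain} with $\bD_i=0$ shows that $m=C_\delta sN^{1/6}\log^4N$ points can be chosen that increase $\delta_s$ by at most $\delta$.
\end{proof}

\section{Conclusion and Future Works}
How far must a probe travel to measure a sparse field? Up to powers of $\log s$, the answer is $\mathcal L(s,B)$. For $s\le B$, the factor $N^{1/6}$ in the sample counts of \cite{BDWZ,BBM} is absent from the scanning time, even under acceleration limits. No dependence on the bandwidth remains on the sphere, and exactly one logarithm remains on the rotation group. For $s\ge B$, the optimal lengths are $s^{1/3}N^{1/6}$ and $s^{1/2}N^{1/6}$. At $s=N$ they reach the lengths of design curves.

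Three questions remain open. The trajectories for $s>B$ have many sharp turns, and we have not determined the optimal duration under an acceleration limit in that range. The constructions are probabilistic, and explicit trajectories of comparable length would be useful. Finally, the constants and the powers of $\log s$ are not optimized, so the gain at practical bandwidths has yet to be measured.

\appendix
\section{Proof of Lemma \ref{lem:wkb}}\label{app:A}
Write $Q=\lambda^2(a^2-(x-x_0)^2)$, where $x_0=kn/\lambda^2$ and $a^2=(1-k^2/\lambda^2)(1-n^2/\lambda^2)\ge1/(2\lambda^2)$. Since $Q(\pm1)\le0$, both roots lie in $[-1,1]$. The energy $E:=\dot p^2+Qp^2$ vanishes at $x=\pm1$, and $\d E/\d x=-2\lambda^2(x-x_0)p^2$. So $E\ge0$, and $E$ decreases away from $x_0$. Multiplying \eqref{ode} by $p$ and integrating by parts gives
\[
\int Qp^2\,\d x=\int\dot p^2\,\d x-\int(3x^2-1)p^2\,\d x\ge-4 .
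\]
Hence $\int(x-x_0)^2p^2\,\d x\le10a^2$, and $E(x_0)\lesssim\lambda^2a$ by Cauchy--Schwarz. The adiabatic invariant $\mathcal I:=E/\sqrt Q$ is therefore $O(\lambda)$ at $x_0$. We treat $x\ge x_0$; the other side is symmetric.

Where $Q>0$, it is strictly log-concave in $\tau$. Indeed, each linear factor has the form $u/\cosh\tau$ with $u=\pm(c\cosh\tau-\sinh\tau)$ and $|c|\le1$, and the second derivative of $\log u$ is $(c^2-1)/u^2\le0$. Thus $g:=-\dot QQ^{-3/2}$ increases from $0$ to $\infty$. It equals $1$ at a point $\tau_1$, the endpoint of $\mathcal O$.

By \eqref{ode}, $\dot{\mathcal I}=\frac g2\frac{\d}{\d\tau}(p\dot p)$. So $W:=\mathcal I-gp\dot p/2$ satisfies $\dot W=-\dot gp\dot p/2$. Since $|p\dot p|\le\mathcal I/2$, we have $W\ge3\mathcal I/4$ and $|\dot W|\le\dot gW/3$ up to $\tau_1$. Gronwall's inequality gives $\mathcal I\lesssim\lambda$ on $\mathcal O$, which proves (i) there. Defining $\mathcal Ae^{\i\int\sqrt Q\,\d\tau}:=p-\i\dot p/\sqrt Q$ and differentiating proves (ii).

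Beyond $\tau_1$, put $Q_1:=Q(\tau_1)$ and $v:=\sqrt{Q_1}(\tau-\tau_1)$. Log-concavity gives $Q\le Q_1e^{-v}$. As long as $Q\ge0$, we have $\dot p^2\le E(\tau_1)\lesssim\lambda\sqrt{Q_1}$, and therefore $p^2\lesssim\lambda Q_1^{-1/2}(1+v)^2$. This proves (i) up to the turning point. Since the derivative of $p\dot p$ is $\dot p^2-Qp^2$, it also gives
\[
-p\dot p(\tau)\le\tfrac12\mathcal I(\tau_1)+\int_{\tau_1}^\infty Q_+p^2\,\d\tau\lesssim\lambda\qquad(\tau\ge\tau_1).
\]
Where $Q<0$, the product $p\dot p$ increases to $0$, and $E\ge0$ gives $|\dot p|\ge|Q|^{1/2}|p|$. Hence $|Q|^{1/2}p^2\le-p\dot p\lesssim\lambda$ there.

Finally, the Bessel function $J_0(2e^{-v/2})$ solves $y''+e^{-v}y=0$ and has no zero for $v\ge0$. By Sturm comparison, $p$ has at most one zero beyond $\tau_1$. So $\ddot p=-Qp$ changes sign at most twice there, which completes (iii). \qed

\section{Proof of Lemma \ref{lem:osc}}\label{app:B}
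By parity we may take $x>0$. Put $y:=1-x^2$. Then $Q=\lambda^2y-k^2$, $\dot Q=-2x(Q+k^2)$ and $\d x=y\,\d\tau=xy\,\d\rho$.

\emph{Part (i).} The case $l=0$ is trivial. Otherwise $|Q|>\epsilon_0^2x^2k^2$ at some point of $I$, and so $|Q|\gtrsim\lambda^2x^2y$ at that point. Since $|\d Q/\d\rho|=2\lambda^2x^2y$, this bound persists on $I$ when $\ell\le c$. Lemma \ref{lem:wkb}(i) then gives $p^2\,\d x\lesssim\d\rho$.

\emph{A common decomposition.} Call an interval \emph{regular} if $Q$ and $\tilde Q$ keep their signs and vary by a factor of at most $2$ on it, and if each of $p,\tilde p$ is either inside its set $\mathcal O$ throughout, or outside it and monotone. By Lemma \ref{lem:wkb}, on a regular interval $yp\tilde pe^{\i\omega\rho}$ is a sum of at most four terms $a(\tau)e^{\i\Phi(\tau)}$ with
\begin{equation}\label{dec}
\dot\Phi=\omega/x+\zeta-\tilde\zeta,\qquad\sup|a|+\operatorname{Var}a\lesssim y(\lambda\tilde\lambda)^{1/2}|Q\tilde Q|^{-1/4}.
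\end{equation}
Here $\zeta=\pm\sqrt Q$ inside $\mathcal O$ and $\zeta=0$ outside, and likewise for $\tilde\zeta$. A factor of degree $0$ is the constant $1$ and is simply omitted. The function $\dot\Phi$ is algebraic of bounded degree in $x$. After $O(1)$ further cuts, it is monotone and $|\dot\Phi|-|\omega|/(2x)$ has constant sign. Van der Corput's lemma \cite[Ch.~VIII]{Stein} bounds $|\int ae^{\i\Phi}\d\tau|$ by $O(\sup|a|+\operatorname{Var}a)$ times either $(\min|\dot\Phi|)^{-1}$ or $(\min|\ddot\Phi|)^{-1/2}$.

\emph{Part (ii).} Here $\omega=\Delta$, $\lambda^2y\asymp k^2$ and $|\d Q/\d\rho|\asymp x^2k^2$, and likewise for $\tilde\xi$. Remove two sub-bands of width $O(1/|\Delta|)$, outside which $|Q|\ge x^2k^2/|\Delta|$ and $|\tilde Q|\ge x^2\tilde k^2/|\Delta|$. By \eqref{band} and Cauchy--Schwarz, they contribute $O(|\Delta|^{-1/2})$. The rest splits into $O(\log(2|\Delta|))$ regular intervals. On each, the amplitude in \eqref{dec} is
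\begin{equation}\label{amp}
\lesssim|k\tilde k|^{1/2}|Q\tilde Q|^{-1/4}\lesssim|\Delta|^{1/2}/x .
\end{equation}
We show that every term contributes $O(|\Delta|^{-1/2})$. If $|\dot\Phi|\ge|\Delta|/(2x)$, the first derivative test gives this. Otherwise $|\zeta-\tilde\zeta|\asymp|\Delta|/x$. Since $|\zeta|\le\epsilon_0x|k|$ and $|\tilde\zeta|\le\epsilon_0x|\tilde k|$, this forces $|k|\asymp|\tilde k|$. There are two cases.

Suppose that $\zeta\tilde\zeta\ne0$. From $\dot\zeta=-x(\zeta+k^2/\zeta)$ we obtain
\[
\ddot\Phi=\frac{xk^2(\zeta-\tilde\zeta)}{\zeta\tilde\zeta}-\frac{x(k^2-\tilde k^2)}{\tilde\zeta}-x(\zeta-\tilde\zeta)-\frac{\Delta y}{x^2}.
\]
The first term has size $k^2|\Delta|/|\zeta\tilde\zeta|\gtrsim|\Delta|/(\epsilon_0x)^2$. Each of the others is smaller by a factor $O(\epsilon_0)$. So $|\ddot\Phi|\gtrsim k^2|\Delta||Q\tilde Q|^{-1/2}$. The second derivative test and the first bound in \eqref{amp} give $O(|\Delta|^{-1/2})$.

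Suppose instead that $\zeta=0$; the case $\tilde\zeta=0$ is symmetric. Then $\tilde Q^{1/2}\asymp|\Delta|/x$, and so $|\tilde p|\lesssim(\tilde\lambda x/|\Delta|)^{1/2}$. Let $G\asymp xk^2$ be the size of $|\dot Q|$ on $I$. Outside $\mathcal O$ we have $Q\lesssim G^{2/3}$. Where $|Q|\lesssim G^{2/3}$, integrate $|p|\lesssim\lambda^{1/2}|Q|^{-1/4}$. Where $Q\le-G^{2/3}$, use $|p|\le G^{-1/3}|\dot p|$, monotonicity and $|p|\lesssim\lambda^{1/2}G^{-1/6}$. Both give $\int|p|\,\d\tau\lesssim(\lambda/G)^{1/2}$. The contribution is thus $\lesssim y(\lambda\tilde\lambda)^{1/2}|k|^{-1}|\Delta|^{-1/2}\lesssim|\Delta|^{-1/2}$.

\emph{Part (iii).} For each choice of $U\in\{Q,0\}$ and $\tilde U\in\{\tilde Q,0\}$, consider
\[
\Pi(x):=\prod_{\pm,\pm}\big(\omega\pm x\sqrt U\pm x\sqrt{\tilde U}\big)=\omega^4-2\omega^2x^2(U+\tilde U)+x^4(U-\tilde U)^2,
\]
a polynomial of degree at most $8$. Put $\Lambda^2:=\omega^2+|U(2)|+|\tilde U(2)|$. Since $Q(2)\le-3\lambda^2$, and likewise for $\tilde Q$, we have $\Pi(2)\ge\omega^2\Lambda^2$, and each factor is $O(\Lambda)$ on $[0,1]$.

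Let $0<h\le1$. Remove the $h$-neighborhoods, in $x$, of the real parts of the roots of $Q$, $\tilde Q$ and these four polynomials. By \eqref{mass}, this costs $O((h/\min_Ix)^{1/2})$. On the rest, comparing linear factors at $x$ and at $2$ gives $|\Pi(x)|\gtrsim h^8\omega^2\Lambda^2$. Now $x\dot\Phi=\omega+z$ is a factor of one of the $\Pi$, and $\omega-z$ is another. If $|\omega+z|\le|\omega|$, then $|\omega-z|\le3|\omega|$. In all cases, therefore, $|\dot\Phi|\gtrsim h^8|\omega|$.

We also have $\lambda^2h^2\le|Q|\le\lambda^2$, and likewise for $\tilde Q$. So there are $O(\log(2/h))$ regular intervals, with amplitudes $O(1/h)$. They contribute $O(h^{-10}/|\omega|)$. Take $h=|\omega|^{-1/11}$. \qed

\section{Proof of Lemma \ref{lem:transfer}}\label{app:C}
Let $y_1,y_2,y_3$ be the Cartesian coordinates, acting by multiplication. Extend $F$ to a compactly supported function on $\mathbb R^3$ with $C^3$-norm $O(K)$. Then $F=\int\widehat F(t)e^{\i t\cdot y}\d t$ with $\int|t||\widehat F(t)|\,\d t\lesssim K$. For a bounded operator $U$ on $L^2(\S^2)$, Duhamel's formula gives $\norm{[e^{\i t\cdot y},U]}\le\norm{[t\cdot y,U]}$. Hence
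\begin{equation}\label{comm}
\norm{[F,U]}\lesssim K\max_j\norm{[y_j,U]} .
\end{equation}

Give the $\psi_\xi$ the usual signs of spherical harmonics. By the standard recurrences \cite[Ch.~5]{VMK}, multiplication by $\cos\theta$ or $\sin\theta\,e^{\pm\i\phi}$ maps $\psi_\xi$ to a sum of two terms $c_u(\xi)\psi_{\xi+u}$ with $|u|_\infty=1$. The coefficients have the form
\[
c_u(\xi)=\pm\Big(\frac{(l\pm k+a)(l\pm k+a')}{(2l+1)(2l+1\pm2)}\Big)^{1/2},
\]
where the signs and the bounded integers $a,a'$ depend only on $u$. They vanish if $\xi+u$ is not an index. For $l,\tilde l\ge1$, it follows that
\begin{equation}\label{holder}
|c_u(\xi)-c_u(\tilde\xi)|\lesssim\big(|k/l-\tilde k/\tilde l|+1/l+1/\tilde l\big)^{1/2}.
\end{equation}

Given $\xi_0$ and $W$, let $w$ be a $1/W$-Lipschitz function on $\mathbb Z^2$ with values in $[0,1]$, equal to $1$ for $|\xi-\xi_0|_\infty\le W$ and to $0$ for $|\xi-\xi_0|_\infty\ge2W$. Applying \eqref{comm} to the diagonal operator $\psi_\xi\mapsto w(\xi)\psi_\xi$ gives $|\langle F\psi_{\xi_0},\psi_\xi\rangle|\lesssim K/|\xi-\xi_0|_\infty$ for $\xi\ne\xi_0$.

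Let $f$ be $s$-sparse, and put $D:=\lceil CsK/\epsilon\rceil$, $W:=sD$ and $T:=W^3$. Group the indices of $f$ into clusters by linking those at distance at most $D$. Each cluster has diameter at most $W$. The terms of $\langle Ff,f\rangle$ between different clusters sum to at most $\epsilon\norm f_2^2/2$ in modulus. It remains to prove the inequality, with $\delta+\epsilon/2$, when $f$ consists of one cluster.

If all degrees of $f$ are below $T$, the hypothesis applies. Otherwise the cluster contains an index $\xi_0=(l_0,k_0)$ with $l_0\ge T$. Choose $\xi_1=(T,k_1)$ with $|k_1|\le T-5W$ and $|k_1/T-k_0/l_0|\le6W/T$, and define
\[
U\psi_\xi:=w(\xi)\,\psi_{\xi-\xi_0+\xi_1}.
\]
All shifted pairs that occur are valid indices. By \eqref{holder}, the entries of $[y_j,U]$ are $O(1/W+\sqrt{W/T})=O(1/W)$, and there are $O(1)$ of them in each row and column. Since $U^*Uf=f$, \eqref{comm} gives
\[
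|\langle FUf,Uf\rangle-\langle Ff,f\rangle|=|\langle[F,U]f,Uf\rangle|\le\epsilon\norm f_2^2/2 .
\]
The function $Uf$ is $s$-sparse, has the same norm as $f$, and has bandwidth $2T\lesssim(s^2K/\epsilon)^3$. Applying the hypothesis to it finishes the proof. \qed

\end{document}
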